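# First- and Second-Order Limits of Covert Communication Over AWGN Channels With Weak or Leaked Keys and Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covert codes hide a transmission behind the randomness of a key and a message, both normally assumed uniform and unknown to the adversary. We determine the limits of covert communication when this assumption fails. We consider $n$ uses of real AWGN channels with noise variances $1$ at the receiver and $\sigma^2$ at the adversary, a fixed Kullback–Leibler covertness budget $\delta$, and a fixed maximal error probability $\epsilon<1/2$. A deterministic code must be covert for every key–message distribution whose min-entropy is at most $\Delta$ nats below uniform or, alternatively, under every leak of $\Delta$ nats. In both models, with unrestricted key length and uniformly in $\Delta$, the optimal throughput in nats is

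$$\sigma^2L-\sigma\sqrt{2L}\,\Phi^{-1}(1-\epsilon)+O(\log(2+L)),\qquad L=\sqrt{n\delta+\Delta^2}-\Delta .$$

For the min-entropy model we also find the optimal message–key tradeoff to first order. A trusted private seed with $R\to\infty$ values replaces $\Delta$ by $\Delta/R$ in the first-order term, provided $\log R$ is negligible against the resulting throughput. If only the key is weak, its length is unrestricted, and $\sigma<1$, the throughput falls from its ideal value to $O(1)$ at a sharp threshold $\Delta=e^{\Theta(\sqrt n)}$. In contrast, on nondegenerate finite-alphabet channels, a deficiency of order $\log n$ in the key–message pair already limits deterministic codes to a bounded number of messages.

## I. Introduction

In covert communication, Alice sends a message to Bob while an adversary, Willie, tests whether she is transmitting at all. Over additive white Gaussian noise (AWGN) channels, the throughput in $n$ uses has order $\sqrt n$ [2]. The leading constant of this square-root law was found in [3]. Bloch [4] showed that the message can supply part of the randomness that hides the signal, so that no key is needed when Bob has the better channel.

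Later work refined the law. Tahmasbi and Bloch [5] obtained the second-order term for binary-input discrete memoryless channels (DMCs) under Kullback–Leibler (KL) divergence, and Zhang, Zhou and Li [7] did so under variational distance. For AWGN channels, Yu, Ying, Wei and Zhang [1] gave first- and second-order bounds together with sufficient key sizes. Liu, Wang and Zhou [6] obtained matching bounds for multi-antenna channels with an unlimited key.

All these results take the key and the message to be uniform and hidden from Willie. In practice, messages are partly predictable and keys can be biased or leak. The defect cannot simply be removed beforehand, since no deterministic extractor works for all sources of given min-entropy [9]. In noiseless settings, slightly imperfect randomness already rules out encryption [10].

The expurgation step of [1] suggests a quantitative question. Following [5], its Lemma 13 requires *every* subset of the codebook of a prescribed size to be covert. This is applied to subsets containing a fraction $1-n^{-11}$ of the codewords. How small can the fraction be, and at what cost? Covertness of all subsets of relative size $e^{-\Delta}$ is, up to rounding, covertness for all sources of min-entropy deficiency $\Delta$. We show that the square-root law survives down to fractions $e^{-\Theta(\sqrt n)}$, and we find the exact cost.

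Our contributions are as follows. All assume fixed $\delta,\sigma$ and $\epsilon<1/2$.

1. *Throughput.* For deterministic codes with unrestricted key length, we prove matching first- and second-order bounds for every $\Delta\ge0$, for both weak sources and leaks. The throughput has order $\sqrt n$ exactly when $\Delta=O(\sqrt n)$. It is asymptotic to $\sigma^2n\delta/(2\Delta)$ when $\sqrt n\ll\Delta\ll n$.

2. *Secret-key requirements.* For weak sources, $M$ messages and $K$ keys, the condition $\log(MK)\ge\Delta+\sigma^{-2}\log M$ is necessary and sufficient to first order within the achievable range of large $M$. Unboundedly many messages of arbitrary law with min-entropy rate $\theta$ can be sent by a keyless deterministic code exactly when $\theta\sigma^2>1$.

3. *Trusted randomness.* A growing private seed, short compared with the message, halves the effective deficiency with each of its bits, to first order. If the whole message is trusted and the key length is unrestricted, an exponentially large key deficiency is harmless. For $\sigma<1$ we locate the threshold within a polynomial factor.

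4. *Finite alphabets.* On nondegenerate DMCs, deterministic covert codes fail at a deficiency of order $\log n$. The Gaussian result therefore depends on spreading the signal at vanishing amplitude.

**Table I. Comparison with related results on AWGN channels.**

| Work | Key and message | Throughput | Key size |
|---|---|---|---|
| [3] | Uniform, hidden | Exact first order | Unrestricted |
| [1] | Uniform, hidden | Non-matching second-order bounds | Sufficient size |
| [6] | Uniform, hidden | Exact second order | Unrestricted |
| This work | Any weak source or bounded leak | Exact second order | First-order optimal for weak sources |

The case $\Delta=0$ of our throughput formula is the real scalar counterpart of [6], and we do not claim it as new. The side information studied in [8] excludes the message and the key. Soft covering has been proved with very high probability [11] and for a given nonuniform index distribution [12]. Our problem differs because the distribution is chosen after the codebook is seen, and this choice changes the output divergence at leading order.

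Section II gives the model and the main results. Section III develops the achievability and converse bounds. Section IV illustrates the results, and Section V concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. Notation

Logarithms are natural, $\langle M\rangle=\{1,\dots,M\}$, and $[x]^+=\max(x,0)$. The standard normal distribution function is $\Phi$, KL divergence is $\mathbb D$, and $*$ denotes convolution. We write $\gamma_t=\mathcal N(0,tI_n)$ and $\gamma=\gamma_1$.

Fix $\epsilon\in(0,1/2)$, $\delta>0$ and $\sigma>0$. Constants, including those in $O(\cdot)$, depend only on these three parameters. The constant $C$ may change between occurrences. All statements assume $n\ge n_0(\epsilon,\delta,\sigma)$. Put

$$q=\Phi^{-1}(1-\epsilon)>0,\qquad m(\ell)=\sigma^2\ell-\sigma q\sqrt{2\ell},\qquad L(\Delta)=\sqrt{n\delta+\Delta^2}-\Delta .$$

The function $L(\Delta)$ is decreasing and $1$-Lipschitz. It is the positive root of

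$$L^2+2\Delta L=n\delta. \tag{1}$$

### B. The Channel Model

When Alice sends $x\in\mathbb R^n$, Bob observes $Y\sim\mathcal N(x,I_n)$ and Willie observes $Z\sim\mathcal N(x,\sigma^2I_n)$. When she is silent, $Z$ has law $Q_0=\gamma_{\sigma^2}$.

Alice and Bob share a key $S\in\langle K\rangle$, and the message is $W\in\langle M\rangle$. Alice may also hold a *trusted seed* $V$, uniform on $\langle R\rangle$, independent of $(S,W)$, and unknown to both Bob and Willie. The case $R=1$ is the deterministic encoder of [1].

### C. Definitions of Codes

**Definition 1.** An $(M,K,R)$ code consists of public codewords $x_{swv}\in\mathbb R^n$ and a decoder $\phi$ such that

$$\mathbb P\{\phi(Y,s)\ne w\mid x_{swv}\text{ sent}\}\le\epsilon\qquad\text{for all }s,w,v.$$

If $(S,W)$ has law $\pi$, Willie's output law is

$$Q_\pi=\sum_{s,w}\pi(s,w)\,\frac1R\sum_v\mathcal N(x_{swv},\sigma^2I_n).$$

The *deficiency* of $\pi$ is $\log(KM\max\pi)$, the amount by which its min-entropy falls short of $\log(KM)$.

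**Definition 2.** We consider three covertness requirements.

- *Weak source.* $\mathbb D(Q_\pi\|Q_0)\le\delta$ for every $\pi$ of deficiency at most $\Delta$.
- *Leak* ($R=1$). The pair $(S,W)$ is uniform. For every function $g(S,W)$ with at most $e^\Delta$ values, $\sum_j\mathbb P\{g=j\}\,\mathbb D(Q_{\pi_j}\|Q_0)\le\delta$, where $\pi_j$ is the law of $(S,W)$ given $g=j$.
- *Weak key* ($R=1$). The first requirement is imposed only when $W$ is uniform and independent of $S$.

The largest $M$ attainable with some finite $K$ is denoted by $M^*(\Delta,R)$, $M^*_{\rm leak}(\Delta)$ and $M^*_{\rm key}(\Delta)$, respectively.

Willie knows $\pi$ or $g$, and these may depend on the code. A leak concerns the prepared key and message. It does not tell Willie whether Alice transmits.

### D. Main Results and Outline of the Proof

**Theorem 1 (Throughput).** *Uniformly in $\Delta\ge0$, both $\log M^*(\Delta,1)$ and $\log M^*_{\rm leak}(\Delta)$ equal*

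$$m(L)+O(\log(2+L)),\qquad L=L(\Delta).$$

**Theorem 2 (Key size).** *Consider weak sources with $R=1$, and let $L=L(\Delta)$. There is a constant $C$ with the following properties.*

*(a) Every covert code satisfies*

$$[\log(MK)-\Delta]^+\ge\sigma^{-2}\bigl(\log M+q\sqrt{\log M}\bigr)-C.$$

*(b) A covert code exists whenever $M\ge2$, $\log M\le m(L)-C\log(2+L)$, and*

$$\log(MK)-\Delta\ge\sigma^{-2}\log M+C\sqrt{\log M\cdot\log(2+\log M)} .$$

**Corollary 1 (Keyless codes).** *Fix $\theta\in(0,1]$ and $K=R=1$. Require covertness for every message law of min-entropy at least $\theta\log M$. If $\theta\sigma^2\le1$, then $M$ is bounded. If $\theta\sigma^2>1$, the largest $\log M$ is*

$$(1+o(1))\,\sigma^2\sqrt{\frac{n\delta}{1+2\sigma^2(1-\theta)}} .$$

**Theorem 3 (Trusted seed).** *Let $\Delta=\Delta_n\ge0$ and $R=R_n\to\infty$ satisfy $\log R=o(L(\Delta/R))$. Then*

$$\log M^*(\Delta,R)=(1+o(1))\,\sigma^2L(\Delta/R).$$

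**Theorem 4 (Weak key).** *Let $m_0=m(\sqrt{n\delta})$. There is a constant $C$ such that:*

*(a) if $\Delta\le n^{-C}e^{m_0}$, then $\log M^*_{\rm key}(\Delta)=m_0+O(\log n)$;*

*(b) if $\sigma<1$ and $\Delta\ge n^{C}e^{m_0}$, then $M^*_{\rm key}(\Delta)\le C$.*

For comparison, consider DMCs with finite alphabets, input alphabet $\mathcal X$ and silent input $0$. Let $P_x$ and $Q_x$ be the output laws at Bob and Willie.

**Proposition 1 (Finite alphabets).** *Suppose $P_x\ll P_0$ and $Q_x\neq Q_0$ for all $x\neq0$. Put $d_0=\min_{x\ne0}\mathbb D(Q_x\|Q_0)$ and $J=\lfloor\delta/d_0\rfloor+1$. If $\Delta\ge J\log(n|\mathcal X|)+\log2$, then every deterministic code that is covert for weak sources has $M$ bounded independently of $n$ and $K$.*

**Remark 1.** Equation (1) explains Theorem 1. Codewords of energy $2\sigma^2\ell$ cost $\ell^2/n$ in divergence because they raise the received power. Restricting the codebook to a fraction $e^{-\Delta}$ can also shift its mean, at a further cost $2\ell\Delta/n$.

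*Achievability.* We show that no subset of a random codebook, once it is large enough to be a resolvability code, costs appreciably more than these two terms.

*Converse.* We show that every codebook has a large subset in a spherical cap, and that this subset incurs both costs.

### E. Related Distributions

Write $u=x/\sigma$ for normalized codewords, so that Willie's noise law becomes $\gamma$. For a finite list $I$ of normalized codewords with empirical law $\rho_I$, put $\mathbb D_I=\mathbb D(\rho_I*\gamma\|\gamma)$.

As in [1], we use a truncated Gaussian ensemble, but with a much thinner shell. For $1\le\ell\le\sqrt{n\delta}$, set $p=2\ell/n$. Let $\nu$ be $\gamma_p$ conditioned on

$$2\ell\le\|u\|^2\le 2\ell+p\sqrt{2n}.$$

By the central limit theorem, this shell has probability at least $1/4$ for $n\geq n_0$. Hence $\nu\le4\gamma_p$. On the shell, $\|u\|^2\le b^2:=2\ell+2\sqrt{2\delta}$.

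**Lemma 1.** *Every law $\rho$ on the shell satisfies*

$$\mathbb D(\rho*\gamma\|\gamma)\le\frac{\ell^2}{n}+\frac{2\ell}{n}\bigl(\mathbb D(\rho\|\nu)+C\bigr).$$

*Proof:* See Appendix A.

## III. Throughput Analysis

### A. Random Coding, Decoding and Reliability

Draw $u_{swv}$ independently from $\nu$ on the enlarged array $\langle2K\rangle\times\langle2M\rangle\times\langle R\rangle$. We say that the array *contains a code* if one can retain $K$ keys, and $M$ messages for each, that form an $(M,K,R)$ code after relabeling.

**Lemma 2.** *There is a constant $C_1$ such that, if $\ell$ exceeds a constant and*

$$\log M\le m(\ell)-C_1\log\ell-2\log R, \tag{2}$$

*then the array contains a code with probability at least $1-1/\ell$.*

*Proof:* See Appendix B.

### B. Resolvability Analysis

The next lemma is the main tool. It bounds the worst member of any family of subcodes by the description length of that family *per codeword*.

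**Lemma 3 (Uniform soft covering).** *Let $U_1,\dots,U_N$ be independent with law $\nu$. Let $\mathcal F$ be a nonempty family of $T$-element subsets of $\langle N\rangle$. If $\ell$ exceeds a constant and*

$$\log T\ge\ell+5\sqrt{\ell\log\ell}, \tag{3}$$

*then*

$$\mathbb E\max_{I\in\mathcal F}\mathbb D_I\le\frac{\ell^2}{n}+\frac{2\ell}{n}\cdot\frac{\log|\mathcal F|}{T}+\frac C\ell .$$

*Proof:* See Appendix C.

**Remark 2.** The codewords of the worst subset are dependent. We reveal them one at a time and apply the usual truncated second-moment argument for soft covering to the resulting martingale. Charging an adaptive selection by its entropy is an idea familiar from adaptive data analysis [13].

### C. Existence of the Codebooks and Achievability Bound

**Lemma 4.** *There is a constant $\ell_0$ with the following property. Suppose that $d\ge0$, $\ell_0\le\ell\le L(d)-\ell_0$, and (2) holds.*

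*(a) Let $\mathcal F$ be a nonempty family of $T$-element sets of array positions satisfying (3) and $\log|\mathcal F|\le T(d+5)$. Then some realization of the array contains a code and has $\mathbb D_I\le\delta(1-1/\ell)$ for all $I\in\mathcal F$.*

*(b) Suppose that $d=\Delta/R$ and $\log(MK)\ge\Delta+\ell+6\sqrt{\ell\log\ell}$. Then there is an $(M,K,R)$ code, with normalized codewords on the shell, such that $\mathbb D(Q_\pi\|Q_0)\le\delta(1-1/\ell)$ for every $\pi$ of deficiency at most $\Delta$.*

*Proof:* See Appendix D.

### D. Converse Bound

The first ingredient is a hypothesis-testing bound on codeword energy, as in [16].

**Lemma 5.** *Consider an $(M,K,R)$ code and $0<\eta\le1/2$ with $\eta M\ge2$. Put*

$$y=\Phi^{-1}\Bigl(1-\frac1{\eta M}\Bigr),\qquad \ell_\eta=\frac{(y+q)^2}{2\sigma^2}.$$

*Call $(s,w)$ strong if $\|u_{swv}\|^2\ge2\ell_\eta$ for all $v$. Every key has at least $(1-\eta)M$ strong pairs, and*

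$$\log(\eta M)\le y^2/2+\log(1+y)+C\le\sigma^2\ell_\eta+C. \tag{4}$$

The second is the averaging argument behind the Elias–Bassalygo bound [15].

**Lemma 6.** *Let $t\ge0$ and $r^2=1-e^{-2t/n}$ with $r\geq0$. For any finite list of vectors $u_i\in\mathbb R^n$, there is a unit vector $\omega$ such that $\langle u_i,\omega\rangle\ge r\|u_i\|$ for at least a fraction $e^{-t}/\sqrt{2\pi n}$ of the list.*

The third is the maximum-entropy argument of [1], [3], with the mean retained. Put $\psi(p)=\frac12(p-\log(1+p))$.

**Lemma 7.** *Let $U$ have a finitely supported law $\rho$. If $\mathbb E\|U\|^2\ge2\ell$ and $\|\mathbb EU\|\ge r\sqrt{2\ell}$ with $r\in[0,1]$, then*

$$\mathbb D(\rho*\gamma\|\gamma)\ge H_r(\ell):=r^2\ell+n\psi\bigl(2(1-r^2)\ell/n\bigr).$$

*Proofs:* See Appendix E. Appendices F–J then prove the main results.

## IV. Numerical Results and Discussion

Table II evaluates the leading terms for $n=10^8$, $\delta=0.01$, $\sigma=1$ and $\epsilon=10^{-3}$. Remainders are omitted, so the entries are approximations and not certified bounds.

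**Table II. Effect of the deficiency, in nats.**

| $\Delta$ | First-order throughput $L$ | Second-order approximation $m(L)$ | First-order $\log(MK)$ |
|---|---|---|---|
| $0$ | $1000$ | $862$ | $1000$ |
| $10^2$ | $905$ | $774$ | $1005$ |
| $10^3$ | $414$ | $325$ | $1414$ |
| $10^4$ | $50$ | $19$ | $10050$ |

The first-order throughput is halved at $\Delta=\frac34\sqrt{n\delta}$, whatever the noise ratio. A longer key cannot prevent this loss, because the converse holds for every $K$.

Trusted randomness can prevent it. By Theorem 3, $O(\log n)$ trusted bits restore the ideal first-order throughput against any polynomial deficiency. In Theorem 4 the whole message is trusted. This setting resembles big-key cryptography [17], and for $\sigma<1$ communication fails once the deficiency suffices to describe an entire subcode coarsely.

## V. Conclusion

We determined the first- and second-order covert throughput of AWGN channels for deterministic codes with weak or leaked keys and messages. We also found the first-order key requirement for weak sources and the effect of two kinds of trusted randomness.

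Our codes are obtained by random selection. Efficient constructions, the exact constant for bounded $R\ge2$, and the second-order key size under a deficiency are not settled here.

## Appendix

### A. Proof of Lemma 1

Gross's logarithmic Sobolev inequality is equivalent to exponential entropy decay along the Ornstein–Uhlenbeck semigroup [14, Ch. 5]. After rescaling, this decay states that every law $\rho$ on $\mathbb R^n$ satisfies

$$\mathbb D(\rho*\gamma\|\gamma_{1+p})\le\frac p{1+p}\,\mathbb D(\rho\|\gamma_p).$$

Since $\nu\le4\gamma_p$, the right side is at most $p(\mathbb D(\rho\|\nu)+\log4)$.

Integrating $\log(d\gamma_{1+p}/d\gamma)$ against $\rho*\gamma$ gives, for any $p>0$,

$$\mathbb D(\rho*\gamma\|\gamma)=\mathbb D(\rho*\gamma\|\gamma_{1+p})+n\psi(p)+\frac{p\,(\mathbb E_\rho\|U\|^2-np)}{2(1+p)}. \tag{5}$$

For $p=2\ell/n$, we have $n\psi(p)\le np^2/4=\ell^2/n$. On the shell, the last term is at most $p\sqrt{2\delta}$. ∎

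### B. Proof of Lemma 2

Put $a=\sigma\sqrt{2\ell}$ and $\tau=a-q-1/a$. Then $\tau>0$ and $\tau^2/2=m(\ell)+O(1)$. Define the score of a codeword $x$ as $\langle Y,x\rangle/\|x\|$. Given $s$, Bob outputs the unique retained message having a codeword with score at least $\tau$, if there is one.

The score of the transmitted codeword is normal with variance one and mean at least $a$. It falls below $\tau$ with probability at most

$$\Phi(-q-1/a)\le\epsilon-c_1/a$$

for a constant $c_1>0$.

Let $\varepsilon^{(2)}_{swv}$ be the probability, when $x_{swv}$ is sent, that a codeword with the same key and a different message in the enlarged array has score at least $\tau$. The direction $\Theta$ of such a codeword is uniform and independent of $x=x_{swv}$. Comparing even moments with Gaussian moments gives

$$\mathbb Ee^{\tau\langle x,\Theta\rangle}\le e^{\tau^2\|x\|^2/(2n)}\le C,$$

because $\tau^2\|x\|^2=O(\ell^2)=O(n)$. The projection of Bob's noise on $\Theta$ is standard normal and independent of $\Theta$. Chernoff's bound and a union bound therefore give

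$$\mathbb E\varepsilon^{(2)}_{swv}\le CMRe^{-\tau^2/2}.$$

Call $(s,w)$ bad if $\varepsilon^{(2)}_{swv}>c_1/a$ for some $v$. A pair is bad with probability at most $CaMR^2e^{-\tau^2/2}$. By (2), this is at most $1/(4\ell)$ if $C_1$ is large enough.

By Markov's inequality, with probability at least $1-1/\ell$ at most $KM$ of the $4KM$ pairs are bad. Then fewer than $K$ keys have more than $M$ bad messages. Retain $K$ of the other keys, with $M$ messages that are not bad for each. Every retained codeword has error probability at most $\epsilon$. ∎

### C. Proof of Lemma 3

*Step 1: the cost of selection.* Choose a maximizing $I\in\mathcal F$, breaking ties in a fixed order. List its vectors by increasing index as $\tilde U_1,\dots,\tilde U_T$. For every measurable set $B$,

$$\mathbb P\{(\tilde U_t)_t\in B\}\le\sum_{I'\in\mathcal F}\mathbb P\{(U_i)_{i\in I'}\in B\}=|\mathcal F|\,\nu^{\otimes T}(B).$$

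Their joint law thus has divergence at most $\log|\mathcal F|$ from $\nu^{\otimes T}$.

Let $\rho_t$ be the conditional law of $\tilde U_t$ given $\tilde U_1,\dots,\tilde U_{t-1}$, and put $\bar\rho=T^{-1}\sum_t\rho_t$. These are random laws on the shell. The chain rule and convexity give $\mathbb E\,\mathbb D(\bar\rho\|\nu)\le T^{-1}\log|\mathcal F|$. Lemma 1 and $\ell/n\le\delta/\ell$ now yield

$$\mathbb E\,\mathbb D(\bar\rho*\gamma\|\gamma)\le\frac{\ell^2}n+\frac{2\ell}n\cdot\frac{\log|\mathcal F|}T+\frac C\ell. \tag{6}$$

*Step 2: martingale soft covering.* Put $\Lambda_u(z)=e^{\langle u,z\rangle-\|u\|^2/2}$. The densities of $\rho_I*\gamma$ and $\bar\rho*\gamma$ relative to $\gamma$ are

$$F=\frac1T\sum_t\Lambda_{\tilde U_t},\qquad G=\int\Lambda_u\,d\bar\rho(u).$$

Let $\kappa=b^2/2+b\sqrt{8\log\ell}$. Define $F'$ and $G'$ in the same way from $\Lambda'_u=\Lambda_u\mathbf 1\{\Lambda_u\le e^\kappa\}$. Norms of functions below are taken under $\gamma$.

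For $u$ on the shell and a standard normal $\xi$,

$$\|\Lambda_u-\Lambda'_u\|_1=\mathbb P\{\|u\|^2/2+\|u\|\xi>\kappa\}\le\ell^{-4}.$$

For each fixed $z$, the variables $\Lambda'_{\tilde U_t}(z)-\int\Lambda'_u(z)\,d\rho_t(u)$ are martingale differences. Their orthogonality gives

$$\mathbb E\|F'-G'\|_2^2\le\frac1{T^2}\sum_t\mathbb E\int(\Lambda'_{\tilde U_t})^2d\gamma\le\frac{e^\kappa}T .$$

As $\kappa=\ell+(4+o(1))\sqrt{\ell\log\ell}$, condition (3) makes this at most $\ell^{-8}$ for large $\ell$. Hence

$$\mathbb E\|F-G\|_1\le3\ell^{-4}. \tag{7}$$

*Step 3: passing to KL divergence.* Convexity of $x\log x$, the identity $\int(F-G)\,d\gamma=0$, and Cauchy–Schwarz give

$$\mathbb D_I-\mathbb D(\bar\rho*\gamma\|\gamma)\le\int(F-G)\log F\,d\gamma\le\|F-G\|_1^{1/2}\Bigl(\int(F+G)\log^2F\,d\gamma\Bigr)^{1/2}.$$

The gradient of $\log F$ is a convex combination of the $\tilde U_t$, so $\log F$ is $b$-Lipschitz. Jensen's inequality places its $\gamma$-mean in $[-b^2/2,0]$. The Gaussian Poincaré inequality [14, Ch. 4] bounds its variance by $b^2$. Thus $\|\log F\|_2\le b^2/2+b$.

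A translation by a shell vector changes $\log F$ by at most $b^2$. Both $F\,d\gamma$ and $G\,d\gamma$ are mixtures of such translates of $\gamma$, so

$$\int(F+G)\log^2F\,d\gamma\le2(3b^2/2+b)^2=O(\ell^2).$$

By (7), $\mathbb E\,\mathbb D_I$ exceeds the left side of (6) by at most $O(1/\ell)$. ∎

### D. Proof of Lemma 4

(a) Equation (1) and the assumptions on $\ell$ imply

$$\frac{\ell^2+2d\ell}n\le\frac{\delta\ell}{L(d)}\le\frac{\delta\ell}{\ell+\ell_0}\le\delta\Bigl(1-\frac{\ell_0}{2\ell}\Bigr).$$

By Lemma 3 and $\ell/n\le\delta/\ell$,

$$\mathbb E\max_{I\in\mathcal F}\mathbb D_I\le\delta\Bigl(1-\frac{\ell_0}{2\ell}\Bigr)+\frac{C_2}\ell,$$

where $C_2$ does not depend on $\ell_0$. For $\ell_0\ge4+2C_2/\delta$, this is at most $\delta(1-1/\ell)^2$. The event in Lemma 2 has probability at least $1-1/\ell$. Conditioned on it, the expectation is at most $\delta(1-1/\ell)$, so a suitable realization exists.

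(b) Put $T_0=\lfloor KMe^{-\Delta}\rfloor$. Let $\mathcal F$ consist of all sets $I\times\langle R\rangle$, where $I\subset\langle2K\rangle\times\langle2M\rangle$ has $T_0$ elements. Then $T=T_0R$ satisfies (3), and

$$\log|\mathcal F|\le T_0\log(4eKM/T_0)\le T_0(\Delta+\log(8e))\le T(d+5).$$

Take the code supplied by (a). A law of deficiency at most $\Delta$ on its retained pairs has all masses at most $1/T_0$. Such a law is a convex combination of uniform laws on $T_0$-element sets, since these are the extreme points of that polytope [9]. Convexity of divergence completes the proof. ∎

### E. Proofs of Lemmas 5–7

*Lemma 5.* For a fixed key, the decoding regions are disjoint. At most $\eta M$ of them have $\gamma$-measure above $1/(\eta M)$. For any other message, the Neyman–Pearson lemma gives

$$1-\epsilon\le\Phi(\|x_{swv}\|-y)\qquad\text{for every }v.$$

Thus $\|x_{swv}\|\ge y+q$. The first inequality in (4) follows from $\Phi(-y)\ge e^{-y^2/2}/(C(1+y))$ for $y\ge0$. The second follows from $\sigma^2\ell_\eta\ge y^2/2+qy$. ∎

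*Lemma 6.* Let $v_n$ be the volume of the unit ball. The spherical cap $\{\omega:\omega_1\ge r\}$ projects onto an $(n-1)$-dimensional ball of radius $\sqrt{1-r^2}$. Since $v_{n-1}/v_n\ge\sqrt{n/(2\pi)}$, the normalized area of the cap is at least

$$\frac{v_{n-1}(1-r^2)^{(n-1)/2}}{nv_n}\ge\frac{(1-r^2)^{n/2}}{\sqrt{2\pi n}}=\frac{e^{-t}}{\sqrt{2\pi n}}.$$

Average over a uniform $\omega$. Zero vectors satisfy the required inequality for every $\omega$. ∎

*Lemma 7.* Put $A=\mathbb E\|U\|^2$ and $B=\|\mathbb EU\|^2$. The differential entropy of $\rho*\gamma$ is at most $\frac n2\log\bigl(2\pi e(1+(A-B)/n)\bigr)$. Therefore

$$\mathbb D(\rho*\gamma\|\gamma)\ge B/2+n\psi((A-B)/n).$$

Since $0\le\psi'\le1/2$, the right side is nondecreasing in both $A$ and $B$. First lower $B$ to $2r^2\ell$, and then lower $A$ to $2\ell$. ∎

### F. Proof of Theorem 1

**Achievability.** For bounded $L$, use one message and the zero codeword. Otherwise, for weak sources, apply Lemma 4(b) with $\ell=L-\ell_0$, the largest $M$ allowed by (2), and sufficiently large $K$.

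For leaks, put $t=3\log(2+L)$. Apply the same lemma with deficiency $\Delta+t$ and $\ell=L-t-\ell_0$. This is allowed because $L(\Delta+t)\ge L-t$.

A leak value of probability at least $e^{-\Delta-t}$ induces a law of deficiency at most $\Delta+t$. The remaining values have total probability at most $e^{-t}$. By convexity, each has divergence at most $b^2/2=O(L)$. The average divergence is thus at most $\delta(1-1/\ell)+O(L^{-2})\le\delta$ for large $L$. In both models, $\log M\ge m(L)-O(\log L)$.

**Converse.** Both maximal code sizes are nonincreasing in $\Delta$. By reducing $\Delta$ if necessary, it suffices to treat $L$ above a large constant. Put $\eta=1/L$. We may assume $\eta M\ge2$, since otherwise the bound is immediate. Define

$$h=1+\log(\sqrt{2\pi n}/\eta)=O(\log n),\qquad t=[\Delta-h]^+,\qquad r^2=1-e^{-2t/n}.$$

We first show that, in either model,

$$H_r\bigl((1-2\eta)\ell_\eta\bigr)\le\delta. \tag{8}$$

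If $\Delta<h$, then $r=0$. Apply Lemmas 5 and 7 to the uniform law, which must be covert in both models.

If $\Delta\ge h$, partition the strong pairs greedily. While at least $\eta KM$ of them remain, Lemma 6 supplies a cell of at least

$$\eta KMe^{-t}/\sqrt{2\pi n}=KMe^{1-\Delta}$$

pairs whose codewords satisfy $\langle u,\omega\rangle\ge r\sqrt{2\ell_\eta}$ for a common unit vector $\omega$. Remove this cell and repeat.

By Lemma 7, the uniform law on each cell has divergence at least $H_r(\ell_\eta)$. Its deficiency is less than $\Delta$, so $H_r(\ell_\eta)\le\delta$ for weak sources.

There are at most $e^{\Delta-1}$ cells, and they cover at least a fraction $1-2\eta$ of all pairs. The cell index, with one further value for uncovered pairs, takes at most $e^\Delta$ values. Hence $(1-2\eta)H_r(\ell_\eta)\le\delta$ for leaks. Since $H_r$ is convex and $H_r(0)=0$, (8) follows in both cases.

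Next we estimate $H_r(L)$. Equation (1) gives $2\Delta/n\le\delta/L$ and $L^2\le n\delta$. Consequently,

$$\frac{2(\Delta-h)}n-\frac{\delta^2}{2L^2}\le r^2\le\frac\delta L .$$

Using $\psi(p)\ge p^2/4-p^3/6$, we obtain

$$H_r(L)\ge\frac{L^2+2\Delta L}n-\frac{2hL}n-\frac CL\ge\delta-\frac{C\log L}L .$$

The last step uses $n\ge L^2/\delta$ and the fact that $(\log x)/x$ decreases for $x\ge e$.

For $\ell\ge L$, convexity gives $H_r(\ell)\ge(\ell/L)H_r(L)$. Together with (8), this implies $\ell_\eta\le L+O(\log L)$. Thus

$$0\le y\le\sigma\sqrt{2L+C\log L}-q .$$

Substitution in the first inequality of (4) yields $\log M\le m(L)+O(\log L)$. ∎

### G. Proofs of Theorem 2 and Corollary 1

(a) We may assume that $M$ exceeds a constant. Take $\eta=1/\log M$. By (4), $y^2/2\ge\log M-O(\log\log M)$. Hence, for large $M$,

$$(1-\eta)\sigma^2\ell_\eta\ge\log M+q\sqrt{\log M}.$$

Let $I$ consist of the $T=\lceil KMe^{-\Delta}\rceil$ codewords of greatest energy. The uniform law on $I$ has deficiency at most $\Delta$. Its mean normalized energy is at least that of the whole codebook, which is at least $2(1-\eta)\ell_\eta$.

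The divergence $\mathbb D_I$ equals half this mean energy minus the mutual information between the index and Willie's output. Therefore

$$\delta\ge\mathbb D_I\ge(1-\eta)\ell_\eta-\log T .$$

Finally, $\log T\le[\log(MK)-\Delta]^++\log2$.

(b) Enlarge $\ell_0$ so that $m(\ell)-C_1\log\ell$ is increasing on $[\ell_0,\infty)$. Let $\ell\ge\ell_0$ be the least value satisfying (2). For sufficiently large $C$, the assumed upper bound on $\log M$ forces $L\ge2\ell_0$ and $\ell\le L-\ell_0$. Also,

$$\ell=\sigma^{-2}\log M+O(\sqrt{\log M}).$$

The assumed lower bound on $\log(MK)$ therefore implies the condition of Lemma 4(b). ∎

For the corollary, $\Delta=(1-\theta)\log M$. If $\theta\sigma^2\le1$, part (a) bounds $M$. Otherwise, put

$$\ell_*=\sqrt{n\delta/(1+2\sigma^2(1-\theta))},$$

so that $L((1-\theta)\sigma^2\ell_*)=\ell_*$. Fix $\alpha\in(0,1)$.

If $\log M\sim(1-\alpha)\sigma^2\ell_*$, then $L(\Delta)\ge\ell_*$ for large $n$, and both conditions of part (b) hold. If $\log M\ge(1+\alpha)\sigma^2\ell_*$, then $L(\Delta)\le\ell_*$, contradicting Theorem 1. ∎

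### H. Proof of Theorem 3

Write $d=\Delta/R$ and $L=L(d)$. The hypotheses imply $L\to\infty$. Lemma 4(b) with $\ell=L-\ell_0$ and large $K$ achieves $\log M\ge\sigma^2L-O(\sqrt L+\log R)$.

For the converse, suppose that covert codes satisfy $\log M\ge(1+2\alpha)\sigma^2L$ along a subsequence, for some fixed $\alpha>0$. By (1), we may pass to a further subsequence on which

$$2dL/n\to\beta\in[0,\delta],\qquad L^2/n\to\delta-\beta .$$

Apply Lemma 5 with $\eta=1/L$. By (4), for large $n$ every strong pair satisfies $\|u_{swv}\|^2\ge2\ell$ for all $v$, where $\ell=(1+\alpha)L$.

If $\beta=0$, Lemma 7 shows that the uniform source has divergence at least $(1+\alpha)^2\delta-o(1)$. This is a contradiction.

Suppose $\beta>0$. We bias the codewords of only some of the seeds. Put

$$\Gamma=\sqrt{\min(R,L)\log R},\qquad j=\Bigl\lceil\frac{\Delta L}{n\Gamma}\Bigr\rceil .$$

Then $\log R=o(\Gamma)$ and $\Gamma=o(\min(R,L))$. Also $j\sim\beta R/(2\Gamma)$, so $j\to\infty$ and eventually $j\le R$. The quantity $\Delta/j\sim n\Gamma/L$ is $o(n)$ and eventually exceeds $\sqrt n$. Set

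$$t=\Delta/j-\log(2\sqrt{2\pi n}),\qquad r^2=1-e^{-2t/n}\sim2\Gamma/L .$$

Start with the strong pairs and apply Lemma 6 successively for $v=1,\dots,j$. This leaves a set of at least $\frac12(2e^{-\Delta/j})^jKM\ge e^{-\Delta}KM$ pairs. It also gives unit vectors $\omega_v$ such that, throughout this set,

$$\langle u_{swv},\omega_v\rangle\ge h:=r\sqrt{2\ell}\qquad(v\le j).$$

Here $h^2/2\sim2(1+\alpha)\Gamma$.

Let $Q$ be the normalized output law for a uniform pair in this set and a uniform seed. Let $P\ge2\ell/n$ be the mean normalized input power. By (5),

$$\delta\ge\mathbb D(Q\|\gamma)=\mathbb D(Q\|\gamma_{1+P})+n\psi(P). \tag{9}$$

In particular, $P\to0$ and $n\psi(P)\ge(1+\alpha)^2(\delta-\beta)-o(1)$.

Consider the event $A=\bigcup_{v\le j}\{z:\langle z,\omega_v\rangle\ge h-\sqrt h\}$. It satisfies

$$Q(A)\ge\frac jR\,\Phi(\sqrt h)\sim\frac\beta{2\Gamma},$$

$$\gamma_{1+P}(A)\le R\exp\Bigl(-\frac{(h-\sqrt h)^2}{2(1+P)}\Bigr)=e^{-(2+2\alpha+o(1))\Gamma}.$$

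Apply the Donsker–Varadhan inequality $\mathbb D(Q\|Q')\ge\mathbb E_Qf-\log\mathbb E_{Q'}e^f$ with $f=\lambda\mathbf 1_A$ and $\lambda=(2+\alpha)\Gamma$. It gives

$$\mathbb D(Q\|\gamma_{1+P})\ge\lambda Q(A)-e^\lambda\gamma_{1+P}(A)\ge(1+\alpha/2)\beta-o(1).$$

The right side of (9) is therefore at least $(1+\alpha/2)\delta-o(1)$, a contradiction. ∎

### I. Proof of Theorem 4

The uniform source must be covert. Theorem 1 with zero deficiency thus gives, for every $\Delta$,

$$\log M^*_{\rm key}(\Delta)\le m_0+O(\log n). \tag{10}$$

(a) Take $\ell=\sqrt{n\delta}-\ell_0$ and the largest $M$ allowed by (2). Then $\log M\ge m_0-O(\log n)$, so $\Delta\le M$ if $C$ is large enough.

Choose $K$ so large that $T_0=\lfloor Ke^{-\Delta}\rfloor$ satisfies (3). Let $\mathcal F$ consist of all sets formed by choosing $T_0$ of the $2K$ keys, and $M$ of the $2M$ messages for each chosen key. Then $T=T_0M$ and

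$$\log|\mathcal F|\le T_0(\Delta+\log(4e)+2M\log2)\le5T .$$

Apply Lemma 4(a) with $d=0$. Every admissible key law is a convex combination of uniform laws on $T_0$ retained keys. The resulting code is therefore covert.

(b) Fix $r=(1+\sigma)/2$, so that $\sigma<r<1$. Consider a covert code with $M\ge4$. Apply Lemma 6 to the set of keys, successively for each message $w$. This leaves a fraction $e^{-O(nM)}$ of the keys, and unit vectors $\omega_w$, such that

$$\langle u_{sw},\omega_w\rangle\ge r\|u_{sw}\|$$

for every remaining $s$ and every $w$. By (10), the uniform law on these keys has deficiency at most $\Delta$ if $C$ is large enough.

Apply Lemma 5 with $\eta=1/2$ and write $\ell=\ell_{1/2}$. Then $\sigma^2\ell\ge\log M-O(1)$, and at least half of the messages of each key are strong. The event

$$A=\bigcup_w\{z:\langle z,\omega_w\rangle\ge r\sqrt{2\ell}\}$$

has probability at least $1/4$ under transmission. Under silence its probability is at most $Me^{-r^2\ell}$. Data processing gives

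$$\delta\ge\tfrac14\log\frac1{\gamma(A)}-\log2\ge\tfrac14\Bigl(\frac{r^2}{\sigma^2}-1\Bigr)\log M-O(1).$$

Since $r>\sigma$, the number of messages is bounded. ∎

### J. Proof of Proposition 1

Suppose that at least half of the pairs have codewords with at least $J$ nonzero symbols. Classify these by the positions and values of their first $J$ nonzero symbols. There are at most $(n|\mathcal X|)^J$ classes, so one contains at least $e^{-\Delta}KM$ pairs.

Under the uniform law on that class, the $J$ inputs are fixed. The corresponding outputs alone give Willie divergence at least $Jd_0>\delta$, a contradiction.

Hence some key has more than $M/2$ codewords with fewer than $J$ nonzero symbols. Put $B=\max_{x,y:\,P_0(y)>0}P_x(y)/P_0(y)$. Bob's output law for each such codeword is at most $B^JP_0^{\otimes n}$. Summing over their disjoint decoding regions gives $(1-\epsilon)M/2\le B^J$. ∎

## References

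[1] X. Yu, C. Ying, S. Wei and X.-P. Zhang, "First- and second-order bounds for covert communication over AWGN channels," arXiv:2305.17924.

[2] B. A. Bash, D. Goeckel and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, 2013.

[3] L. Wang, G. W. Wornell and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, 2016.

[4] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, 2016.

[5] M. Tahmasbi and M. R. Bloch, "First- and second-order asymptotics in covert communication," *IEEE Trans. Inf. Theory*, 2019.

[6] C. Liu, J. Wang and L. Zhou, "Second-order asymptotics for covert communication over MIMO AWGN channels," arXiv:2612.43298.

[7] Q. Zhang, L. Zhou and X. Li, "Exact second-order asymptotics for covert communication over DMCs with variational distance constraints," arXiv:2609.24675.

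[8] H. Ahmadi, C. Deppe, B. A. Bash and E. A. Jorswieck, "Square-root law for covert communication with warden-favorable side information," arXiv:2607.14013.

[9] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, 1988.

[10] Y. Dodis, S. J. Ong, M. Prabhakaran and A. Sahai, "On the (im)possibility of cryptography with imperfect randomness," *Proc. FOCS*, 2004.

[11] P. Cuff, "Soft covering with high probability," arXiv:1605.06396.

[12] H.-C. Cheng, L. Gao, C. Hirche, H.-W. Huang and P.-C. Liu, "Sharp estimates of quantum covering problems via a novel trace inequality," arXiv:2507.07961.

[13] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," *Proc. AISTATS*, 2016.

[14] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

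[15] L. A. Bassalygo, "New upper bounds for error correcting codes," *Probl. Inf. Transm.*, 1965.

[16] Y. Polyanskiy, H. V. Poor and S. Verdú, "Minimum energy to send $k$ bits through the Gaussian channel with and without feedback," *IEEE Trans. Inf. Theory*, 2011.

[17] M. Bellare, D. Kane and P. Rogaway, "Big-key symmetric encryption: Resisting key exfiltration," *Proc. CRYPTO*, 2016.
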